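# When Does Cokriging Outperform Kriging? A Criterion from Control Variates and Application to Multivariate Matérn Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatial prediction and multi-task regression often have two sources of data: measurements of a target field and measurements of a correlated auxiliary field. Cokriging uses both, yet it often does little better than kriging with the target data alone. Determining when it does better is a standing problem in multivariate geostatistics. We solve this problem under infill asymptotics for stationary fields with Matérn-type spectra, in every dimension and for arbitrary smoothnesses, quasi-uniform sites and noise levels. Unless the fields are perfectly coherent, the relative gain vanishes for exactly three reasons: the fields are incoherent at high frequencies, the auxiliary field is resolved more coarsely, or the auxiliary data are redundant in an explicit sense. We also find the order at which the largest possible gain is approached, and the exact limiting efficiency for noisy grid data. The gains are obtained from a control-variates predictor adapted from prediction-augmented Gaussian process bandits.

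## 1. Introduction

A quantity that is costly to measure is often accompanied by a cheaper, correlated one. Examples include ground stations and satellite retrievals, or fine and coarse simulations. The best linear predictor that uses both is called cokriging in geostatistics and multi-task Gaussian process (GP) regression in machine learning.

Under a correct model cokriging cannot be worse than kriging, but the improvement is often hard to detect. Genton and Kleiber (2015) raise the question of when a cross-covariance model improves prediction. In their discussion of that paper, Zhang and Cai (2015) note the lack of theory and solve one example. For proportional exponential covariances on the line, with correlation $\rho$ and an auxiliary grid twice as dense, the ratio of prediction variances tends to $1-\rho^2/2$. Recent work still uses this example as its theoretical guide (Caringi and Secchi, 2026). To our knowledge, no criterion is available that covers unequal smoothness, irregular sites and measurement noise.

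A useful tool comes from bandit optimization. Following prediction-powered inference (Angelopoulos et al., 2023), Chen and Tong (2026) correct a GP posterior with a control variate built from offline predictions. Their error splits into two independent parts. Offline data shrink one part by a factor $R$ and leave the other unchanged, so the variance is multiplied by $1-(1-R)\rho^2$. Their two outputs share a kernel and are observed together at every online site.

We carry this construction over to fields with different kernels and unrelated sites. The scalar regression coefficient becomes a filter, and $\rho$ becomes the coherence at infinite frequency. Our contributions are the following.

- We give a necessary and sufficient condition for cokriging to outperform kriging asymptotically, for any finite number of auxiliary fields.
- For exact target data, we show that the limiting efficiency has the form $1-(1-R)\rho^2$ and find the exponent with which $R$ decays. The control-variates predictor attains this exponent.
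- For noisy grid data, we compute the limiting efficiency exactly. At equal sample sizes, a rougher auxiliary field gives the largest possible gain and a smoother one gives none.

Appendix A discusses earlier work in more detail.

## 2. Problem Statement and Preliminaries

Let $(Z_1,Z_2)$ be a real, centered, jointly stationary Gaussian field on $\mathbb R^d$, and let $\mathcal X=[0,1]^d$. The target is $Z_1$. For $i=1,2$ we observe
$$\mathcal D_i=\big(Z_i(z)+\varepsilon_i(z)\big)_{z\in X_i},\qquad X_i\subset\mathcal X,\quad |X_i|=n_i .$$
The errors $\varepsilon_i(z)\sim\mathcal N(0,\eta_i^2)$ are independent of each other and of the field. Exact data, $\eta_i=0$, are allowed.

Put $h_i=n_i^{-1/d}$. Each design is *quasi-uniform*: for a fixed $b\in(0,1]$, points of $X_i$ are at least $bh_i$ apart, and every point of $\mathcal X$ lies within $h_i/b$ of $X_i$. No relation between $X_1$ and $X_2$ is assumed.

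**Objective.** We compare the integrated errors
$$M=\int_{\mathcal X}\operatorname{Var}(Z_1(x)\mid\mathcal D_1)\,dx,\qquad M^{\rm co}=\int_{\mathcal X}\operatorname{Var}(Z_1(x)\mid\mathcal D_1,\mathcal D_2)\,dx$$
through the efficiency $\mathcal E=M^{\rm co}/M\le1$.

**Gaussian Process Model.** In frequency integrals, $d\omega$ denotes Lebesgue measure divided by $(2\pi)^d$. Write
$$\operatorname{Cov}(Z_i(x),Z_j(y))=\int e^{\mathrm i\omega\cdot(x-y)}F_{ij}(\omega)\,d\omega .$$
Let $\gamma=F_{12}/\sqrt{F_{11}F_{22}}$ be the coherence, and let $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$.

**Assumption 2.1.** There are $\nu_1,\nu_2>0$ and $\rho\in[-1,1]$ such that, with $s_i=\nu_i+d/2$:

1. $\langle\omega\rangle^{2s_i}F_{ii}(\omega)$ lies between two positive constants and tends to $1$ as $|\omega|\to\infty$.
2. $\gamma(\omega)\to\rho$ as $|\omega|\to\infty$. If $|\rho|<1$, then $\sup|\gamma|<1$.

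The limit $1$ in the first condition only fixes the units of $Z_i$.

**Notations.** The *resolution* and *effective sample size* of source $i$ are
$$\ell_i=\max\big\{h_i,\ (\eta_i^2/n_i)^{1/(2s_i)}\big\},\qquad N_i=\ell_i^{-d}.$$
Thus $N_i=n_i$ exactly when $\eta_i\le h_i^{\nu_i}$. The *mismatch* between the sources is
$$\Theta=|\nu_1-\nu_2|+\frac{\eta_1}{h_1^{\nu_1}}+\delta,\qquad \delta=\frac1{n_2}\sum_{y\in X_2}\frac{\operatorname{dist}(y,X_1)}{h_1}.$$
Limits are taken along any sequence of designs and noise levels with $\ell_1,\ell_2\to0$. The field is fixed, and constants $c,C>0$ do not vary along the sequence.

## 3. The Control-Variates Predictor

Let $w_z(x)$, $z\in X_1$, be the kriging weights, and write $\mathcal Iu=\sum_zw_zu(z)$. The kriging predictor is $\mu=\mathcal I(Z_1+\varepsilon_1)$, and its error is $e=Z_1-\mu$.

**Offline Stage Design.** The auxiliary data alone give a prediction $m(x)=\mathbb E[Z_1(x)\mid\mathcal D_2]$. With the whole auxiliary field, this prediction would be $G=\mathbb E[Z_1\mid Z_2]$, which is $Z_2$ filtered by $F_{12}/F_{22}$. The residual $\xi=Z_1-G$ is independent of $Z_2$ and has spectral density $(1-|\gamma|^2)F_{11}$.

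**Online Stage Design.** We apply the kriging weights to $m$ and use the resulting error as a mean-zero control variate:
$$\mu^{\rm CV}=\mu-(\mathcal Im-m)=\mu+\mathbb E[e\mid\mathcal D_2].$$
As in Chen and Tong (2026), the error has two independent parts:
$$Z_1-\mu^{\rm CV}=\underbrace{(1-\mathcal I)(G-m)}_{\text{reduced by auxiliary data}}+\underbrace{(1-\mathcal I)\xi-\mathcal I\varepsilon_1}_{\text{unaffected by them}}.\tag{1}$$
The integrated error is $M^{\rm CV}=\int_{\mathcal X}\operatorname{Var}(e(x)\mid\mathcal D_2)\,dx$. With $\mathcal E^{\rm CV}=M^{\rm CV}/M$, we have $\mathcal E\le\mathcal E^{\rm CV}\le1$.

> **Algorithm 1: Control-variates kriging**
>
> 1. Compute $m=\mathbb E[Z_1\mid\mathcal D_2]$.
> 2. Compute the kriging weights for $X_1$ under the marginal law of $Z_1$.
> 3. Return $m(x)+\sum_{z\in X_1}w_z(x)\,[Z_1(z)+\varepsilon_1(z)-m(z)]$.

## 4. Theoretical Guarantees

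Assumption 2.1 is in force throughout. The first result decides whether there is a gain.

**Theorem 4.1 (When Cokriging Outperforms Kriging).**

1. Always, $\mathcal E\ge1-\rho^2-o(1)$ and $\mathcal E\ge1-CN_2/N_1$.
2. If $|\rho|<1$ and $\Theta\to0$, then $\mathcal E\to1$.
3. If $\rho\ne0$ and $\liminf\min\{N_2/N_1,\Theta\}>0$, then $\limsup\mathcal E^{\rm CV}<1$.

Consequently, if $|\rho|<1$ or $\liminf\Theta>0$, then
$$\boxed{\ \mathcal E\to1\iff\rho^2\min\{N_2/N_1,\ \Theta\}\to0\iff\mathcal E^{\rm CV}\to1.\ }$$

*Proof.* See Appendix B. ∎

The condition $\Theta\to0$ requires equal smoothness, negligible target noise, and auxiliary sites that asymptotically coincide with target sites. If any one of these fails, a coherent and comparably resolved auxiliary field removes a fixed fraction of the error. The equivalence omits the case $|\rho|=1$, $\Theta\to0$. Section 6 shows that $\nu_1,\nu_2,\rho$ and the designs do not determine the answer there.

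**Corollary 4.2 (Several Auxiliary Fields).** Let $(Z_1,\dots,Z_p)$ be jointly stationary and Gaussian, with each pair $(Z_1,Z_j)$ as in Section 2 and all measurement errors independent. Suppose the $p\times p$ coherence matrix is at least $cI$ at every frequency. Cokriging with all the data has efficiency tending to $1$ if and only if
$$\rho_j^2\min\{N_j/N_1,\Theta_j\}\to0\qquad\text{for every }j\ge2.$$

The next two results give the size of the gain.

**Theorem 4.3 (Exact Target Data).** Let $\eta_1=0$, $\rho\neq0$ and $N_2/N_1\to t\in[1,\infty]$. Every limit point of $\mathcal E$ or of $\mathcal E^{\rm CV}$ equals $1-(1-R)\rho^2$ for some $R$ with
$$c\,t^{-\kappa}\le R\le C\,t^{-\kappa},\qquad \kappa=\frac{\min\{2\nu_1,\ 2\nu_2+d\}}{d}.$$
The constants do not depend on $t$. If $2\nu_1=2\nu_2+d$ and $t<\infty$, the upper bound carries an extra factor $(1+\log t)^2$. For $t=\infty$, both efficiencies tend to $1-\rho^2$.

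*Proof.* See Appendix C. ∎

**Theorem 4.4 (Noisy Data).** Fix $\eta_1,\eta_2>0$. Let $X_i$ be the midpoints of a partition of $\mathcal X$ into $n_i$ equal cubes, and let $N_2/N_1\to t\in[0,\infty]$. Put
$$R(\omega)=\frac{|\omega|^{2s_2}}{|\omega|^{2s_2}+t^{2s_2/d}},\qquad v(\omega)=1-(1-R(\omega))\rho^2 .$$
Then
$$\mathcal E\to\int\frac{v(\omega)}{v(\omega)+|\omega|^{2s_1}}\,d\omega\ \Big/\int\frac{d\omega}{1+|\omega|^{2s_1}}.$$

*Proof.* See Appendix D. ∎

## 5. Numerical Analysis

We evaluate Theorem 4.4 when the two fields share a grid and a noise level. Put $\theta=d/(2\nu_1+d)$.

- If $\nu_2>\nu_1$, then $t=0$ and the limit is $1$.
- If $\nu_2=\nu_1$, then $t=1$, and partial fractions give $\frac12[(1+\rho)^\theta+(1-\rho)^\theta]$.
- If $\nu_2<\nu_1$, then $t=\infty$, and scaling gives $(1-\rho^2)^\theta$.

For $d=2$ and $\nu_1=1$, the limiting efficiencies are:

| $\rho$ | Smoother auxiliary | Equally smooth | Rougher auxiliary |
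|---|---|---|---|
| 0.50 | 1 | 0.966 | 0.866 |
| 0.80 | 1 | 0.894 | 0.600 |
| 0.95 | 1 | 0.810 | 0.312 |

With fixed noise, the threshold for a gain is $n_2\asymp n_1^{(2\nu_2+d)/(2\nu_1+d)}$. For $d=2$, $\nu_1=5/2$ and $\nu_2=1/2$, about $n_1^{3/7}$ coherent auxiliary observations already remove a fixed fraction of the error.

## 6. Application to Standard Cross-Covariance Models

### 6.1. The Bivariate Matérn Model

The model of Gneiting, Kleiber and Schlather (2010) has
$$F_{ij}=c_{ij}(a_{ij}^2+|\omega|^2)^{-\nu_{ij}-d/2},\qquad \nu_{ii}=\nu_i,\quad\nu_{12}\ge(\nu_1+\nu_2)/2 .$$
After a change of units, Assumption 2.1 holds whenever $|c_{12}|$ is below its largest valid value.

If $\nu_{12}>(\nu_1+\nu_2)/2$, then $\rho=0$. Cokriging gains nothing asymptotically, however dense the auxiliary data and however large the pointwise correlation.

If $\nu_{12}=(\nu_1+\nu_2)/2$, then $\rho=c_{12}/\sqrt{c_{11}c_{22}}$. When also $c_{12}\neq0$ and $\nu_1\ne\nu_2$, cokriging gains a fixed fraction even with exact observations of both fields at identical sites.

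### 6.2. Multi-Fidelity and Perfectly Coherent Models

In the model of Kennedy and O'Hagan (2000), $Z_1=\lambda Z_2+\xi$ with $\lambda\ne0$. Take $Z_2$ and $\xi$ to be independent Matérn fields.

- If $\xi$ is rougher than $Z_2$, then $\rho=0$ and $\mathcal E\to1$.
- If they are equally smooth, then $0<|\rho|<1$ and the criterion applies.
- If $\xi$ is smoother, then $|\rho|=1$. Exact data with $n_2/n_1\to\infty$ give $\mathcal E\to0$.

Finally, let $(Z_1,\zeta)$ be a pair from Section 6.1 with $\zeta$ smoother than $Z_1$. Put $Z_2=Z_1+\zeta$ and observe both $Z_1$ and $Z_2$ exactly at the same sites. Then $\rho=1$ and $\Theta=0$. The data are equivalent to observations of $(Z_1,\zeta)$. By Theorem 4.1, there is a gain exactly when that pair has nonzero limiting coherence. Both outcomes therefore occur in the omitted case.

## 7. Conclusions

High-frequency coherence, relative resolution and the mismatch $\Theta$ determine whether cokriging improves on kriging in the infill limit. Whenever the criterion gives an improvement, the control-variates predictor achieves one too.

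Our results concern integrated error, known covariances and quasi-uniform designs. Clustered designs and estimated covariances remain to be treated, as does the power of the logarithm in the borderline case of Theorem 4.3.

## Impact Statement

This work is theoretical. It may help practitioners decide whether auxiliary measurements are worth collecting.

## A. Related Work

Cokriging equals kriging when the covariances are proportional and the fields are observed exactly at the same sites. This is classical autokrigeability (Wackernagel, 2003). Part 2 of Theorem 4.1 is an asymptotic version of this fact, and part 3 is its converse. The closest asymptotic result is the example of Zhang and Cai (2015), which concerns prediction at a single point. Bachoc et al. (2022) compare cokriging under true and misspecified models. Zaytsev and Burnaev (2017) study the autoregressive multi-fidelity model on infinite grids.

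For two tasks with a shared kernel, Chai (2009) bounds the generalization error in terms of the task correlation. Ashton and Sollich (2012) derive approximate learning curves for shared-kernel models. Theorem 4.4 gives a rigorous limit on grids and allows different kernels.

Several ingredients are borrowed. Decomposition (1) and the factor $1-(1-R)\rho^2$ follow Chen and Tong (2026), and kriging the residuals of an external prediction is standard practice. Kleiber (2017) relates coherence to the prediction of one field from another. The principle that infill errors concentrate at high frequencies is due to Stein (1999). Appendix D reduces its problem to classical Wiener filtering.

## B. Proof of Theorem 4.1

The proofs use the norms $\|\cdot\|_{(i)}$, the energies $\mathcal Q_i$ and the standard facts (F1)–(F4) of Appendix E. Unmarked norms are $L^2$ norms or operator norms, and $g(D)$ is the Fourier multiplier with symbol $g$.

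Put $a=\nu_1-\nu_2$ and fix an integer $q>s_1+s_2$. Fix a nonzero even $\psi_0\in C_c^\infty$, supported in the open unit ball, with $\hat\psi_0\ge0$. Set
$$\phi_1=(-\Delta)^q\psi_0,\qquad\phi_r=\phi_1(\cdot/r).$$

### B.1. The Kriging Error

Let $\Sigma$ be the covariance operator of $e$ on $L^2(\mathcal X)$. Put $\sigma_i^2(x)=\operatorname{Var}(Z_i(x)\mid\mathcal D_i)$ and $\alpha=\frac12\min\{\nu_1,\nu_2,1\}$.

**Lemma B.1 (Size of the error).** For $x\in\mathcal X$,
$$\sigma_i(x)\le C\ell_i^{\nu_i},\qquad\sigma_1(x)\le\eta_1+C\ell_1^{\nu_1-\alpha}\operatorname{dist}(x,X_1)^\alpha .$$
Moreover, $M\asymp\ell_1^{2\nu_1}$ and $\|\Sigma\|\le C\ell_1^{2s_1}\le CM/N_1$.

*Proof.* If $\mathcal Q_i(u)\le1$, then (F2) gives
$$\|u\|_{L^2(\mathcal X)}^2\le C(h_i^{2s_i}+\eta_i^2/n_i)\le C\ell_i^{2s_i}.\tag{2}$$
Apply (F3) on cubes of side $\ell_i$. On $\mathcal X$, the function $u$ is bounded by $C\ell_i^{\nu_i}$ and has $\alpha$-Hölder constant at most $C\ell_i^{\nu_i-\alpha}$. Also $|u|\le\eta_i$ on $X_i$. The upper bounds on $\sigma_i$, $M$ and $\|\Sigma\|$ follow from (F1).

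It remains to bound $M$ below. If $\ell_1>h_1$, a bump of height one and radius $\ell_1$ centered at $x$ has energy at most
$$C\ell_1^{-2\nu_1}+Cn_1\ell_1^d/\eta_1^2\le C\ell_1^{-2\nu_1}.$$
If $\ell_1=h_1$, then for a small fixed $\tau$, half of $\mathcal X$ lies at distance at least $\tau h_1$ from $X_1$. At such points a bump of radius $\tau h_1$ satisfies the same bound. By (F1), $M\ge c\ell_1^{2\nu_1}$. ∎

Define
$$\hat e_x(\omega)=e^{\mathrm i\omega\cdot x}-\sum_zw_z(x)e^{\mathrm i\omega\cdot z},\qquad P(\omega)=F_{11}(\omega)\int_{\mathcal X}|\hat e_x(\omega)|^2dx .$$
Then $\int P\le M$. The difference is the contribution of the measurement noise.

**Lemma B.2 (Spectrum of the error).** We have $P\le C\ell_1^{2s_1}$. If $\eta_1=0$, then also $P\le CF_{11}$. For each fixed bounded $g$ that vanishes at infinity, $\int Pg=o(M)$.

*Proof.* For $\psi\in L^2(\mathcal X)$, the functional $u\mapsto\int\psi\,(1-\mathcal I)u$ has squared norm at most $\operatorname{Var}\int\psi e$. Hence
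$$\|(1-\mathcal I)u\|_{L^2(\mathcal X)}^2\le\|\Sigma\|\,\|u\|_{(1)}^2.\tag{3}$$
Take $u=\chi e^{\mathrm i\omega\cdot x}$, where $\chi\in C_c^\infty$ equals one on $\mathcal X$. Since $\|u\|_{(1)}\le C\langle\omega\rangle^{s_1}$, the first bound follows.

For the second, interpolate $e^{\mathrm i\omega\cdot x}$ on $X_1$ by a sum $u$ of disjoint bumps of radius $bh_1/2$. By (F4) and (3), $\|\mathcal Ie^{\mathrm i\omega\cdot x}\|=\|\mathcal Iu\|\le C$.

Finally, for every $L$,
$$\int P|g|\le C\ell_1^{2s_1}L^d+M\sup_{|\omega|>L}|g|,$$
and $\ell_1^{2s_1}=o(M)$. ∎

### B.2. Bounding the Gain

Let $K=\operatorname{Cov}(Z_2(X_2))$ and $S=\operatorname{Cov}(\mathcal D_2\mid\mathcal D_1)$. Define $\Xi:\mathbb R^{n_2}\to L^2(\mathcal X)$ by $\Xi v=\operatorname{Cov}(e,v^\top Z_2(X_2))$. Gaussian conditioning gives
$$M-M^{\rm co}=\operatorname{tr}(\Xi S^{-1}\Xi^*),\tag{4}$$
with a pseudo-inverse if necessary. For any jointly Gaussian scalar $U$, the Cauchy–Schwarz inequality gives
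$$\|\operatorname{Cov}(e,U)\|^2\le\|\Sigma\|\operatorname{Var}(U\mid\mathcal D_1).\tag{5}$$

Let $M_\xi$ be the integrated error of kriging $\xi$ from $(\xi+\varepsilon_1)|_{X_1}$.

**Lemma B.3 (Two lower bounds).** We have $M^{\rm co}\ge M_\xi\ge(1-\rho^2-o(1))M$ and $M-M^{\rm co}\le CMN_2/N_1$.

*Proof.* Revealing all of $Z_2$ shows that $M^{\rm co}\ge M_\xi$. To bound $M_\xi$, we may assume $|\rho|<1$. Let $\tilde w_z(x)$ and $\tilde e_x(\omega)$ be the weights and error symbol for kriging $\xi$. Since $e(x)$ is orthogonal to $\mathcal D_1$,
$$\sigma_1^2(x)=\int\hat e_x\overline{\tilde e_x}\,F_{11}\,d\omega+\eta_1^2\sum_zw_z(x)\tilde w_z(x).$$
Integrate over $x$, then use Cauchy–Schwarz and Lemma B.2:
$$M^2\le M_\xi\Big(\int\frac{P}{1-|\gamma|^2}+M-\int P\Big)\le M_\xi M\Big(\frac1{1-\rho^2}+o(1)\Big).$$

For the second claim, write $S=S_0+\eta_2^2I$ with $0\preceq S_0\preceq K$. By (5), $\Xi^*\Xi\preceq\|\Sigma\|S_0$. The gain (4) is therefore at most $\|\Sigma\|\operatorname{tr}(S_0S^{-1})$. This trace is at most $n_2$, which equals $N_2$ if $\ell_2=h_2$. If $\ell_2>h_2$, the trace is at most
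$$\operatorname{tr}K(K+\eta_2^2I)^{-1}=\eta_2^{-2}\sum_{y\in X_2}\sigma_2^2(y)\le Cn_2\ell_2^{2\nu_2}/\eta_2^2=CN_2 .$$
Now use $\|\Sigma\|\le CM/N_1$. ∎

**Lemma B.4 (Redundant data).** If $|\rho|<1$ and $\Theta\to0$, then $\mathcal E\to1$.

*Proof.* Here $\nu_1=\nu_2=\nu$, and eventually $\ell_1=h_1$. At least half of $X_2$ lies within $2\delta h_1$ of $X_1$. By separation, $n_2/2\le Cn_1+C\delta^dn_2$. Hence $n_2\le Cn_1$ eventually.

Interpolate $v\in\mathbb R^{n_2}$ on $X_2$ by a sum $u$ of disjoint bumps of radius $bh_2/2$. Then $|v|^2\le(v^\top Kv)^{1/2}\|u\|_{(2)}$, so (F4) gives $K\succeq ch_2^{2\nu}I\succeq ch_1^{2\nu}I$. Conditioning on all of $Z_1$ gives $S\succeq(1-\sup|\gamma|^2)K$.

Split $\Xi=\rho\,\Xi_1+\Xi_2$ according to $Z_2=\rho Z_1+(Z_2-\rho Z_1)$. By (5), Lemma B.1 and Jensen's inequality,
$$\operatorname{tr}(\Xi_1S^{-1}\Xi_1^*)\le Ch_1^{-2\nu}\|\Sigma\|\sum_{y\in X_2}\sigma_1^2(y)\le CM\big(\eta_1^2h_1^{-2\nu}+\delta^{2\alpha}\big)=o(M).$$

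The function $g=|\gamma-\rho\sqrt{F_{11}/F_{22}}|^2$ is bounded and vanishes at infinity. Cauchy–Schwarz gives
$$|\Xi_2v(x)|^2\le v^\top Kv\int|\hat e_x|^2F_{11}\,g\,d\omega .$$
Thus $\operatorname{tr}(\Xi_2S^{-1}\Xi_2^*)\le C\int Pg=o(M)$. The claim follows from (4). ∎

### B.3. Constructing Control Variates

**Lemma B.5 (Strict gain).** If $\rho\ne0$, $N_2\ge cN_1$ and $\Theta\ge c$, then $\liminf(M-M^{\rm CV})/M>0$.

*Proof.* We may pass to subsequences. Write $\ell=\ell_1$, so that $h_2\le\ell_2\le C\ell$. We construct $cN_1$ control variates, each of which removes $c\ell^{2s_1}$ of the error.

Let $T=|D|^a$. The function $T\phi_1$ is continuous and vanishes at infinity. Also $\phi_1(0)>0$ and $T\phi_r(0)=r^{-a}T\phi_1(0)>0$.

*Step 1: test functions.* For each $y$ in a set $Y\subset X_2$ with $|Y|\ge cn_2$, we choose a function $\varphi_y$ and put
$$u_y=\ell^{\nu_1}\varphi_y((\cdot-y)/\ell).$$
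Along a subsequence, one of the following cases holds.

(A) $\eta_1\ge ch_1^{\nu_1}$. Take $Y=X_2$ and $\varphi_y=\phi_1$. In this case $n_1\ell^{2s_1}\le C\eta_1^2$.

(B) $\ell=h_1$ and $\delta\ge c$. Each term in the average $\delta$ is at most $1/b$. So, for some fixed $\tau>0$, a fixed fraction of $X_2$ lies at distance at least $\tau\ell$ from $X_1$. Let $Y$ be these points and take $\varphi_y=\phi_\tau$.

(C) $\ell=h_1$ and $a\ne0$. Take $Y=X_2$ and a small fixed $\tau<b/2$. If $\operatorname{dist}(y,X_1)\ge\tau\ell$, take $\varphi_y=\phi_\tau$. Otherwise $y+\ell z\in X_1$ for some $|z|<\tau$, and we take
$$\varphi_y=\phi_{b/2}-\lambda\phi_{b/4},\qquad\lambda=\phi_{b/2}(z)/\phi_{b/4}(z).$$
No other target site lies in the support of $u_y$. For small $\tau$, $\lambda$ is close to $1$, so
$$T\varphi_y(0)=(b/2)^{-a}(1-2^a\lambda)\,T\phi_1(0)$$
is bounded away from zero.

In cases (B) and (C), $u_y$ vanishes on $X_1$. In all cases, normalize so that $T\varphi_y(0)=1$. The $\varphi_y$ then lie in a bounded subset of a fixed finite-dimensional subspace of $(-\Delta)^qC_c^\infty$.

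*Step 2: auxiliary contrasts.* Discard the $o(n_2)$ points of $Y$ within $\sqrt\ell$ of $\partial\mathcal X$. Let $\pi(x,r)$ be the uniform probability measure on the points of $X_2$ within distance $r$ of $x$. Fix nonzero points $p_j$ at which interpolation by polynomials of degree at most $q$ is uniquely solvable. Fix $C_0$ with $C_0\ell\ge h_2/b$. Define
$$\Lambda_y=\pi(y,\tau'\ell)-\sum_jc_j\,\pi(y+L\ell p_j,\,C_0\ell),$$
where the $c_j$ are chosen so that $\Lambda_y$ annihilates these polynomials.

In the coordinates $(x-y)/(L\ell)$, the component measures lie within $O(1/L)$ of $0$ and of the $p_j$. So for large $L$ the $c_j$ exist and are bounded independently of $L$. The functions $T\varphi_y$ are equicontinuous and vanish uniformly at infinity. We can therefore fix $\tau'$ small and $L$ large such that
$$\int T\varphi_y\Big(\frac{x-y}{\ell}\Big)\,\Lambda_y(dx)\ge\frac12.\tag{6}$$
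By quasi-uniformity, each component has at least $cn_2\ell^d$ atoms. The squared weights of $\Lambda_y$ thus sum to at most $C/(n_2\ell^d)$.

Each $\Lambda_y$ is supported in a cube $Q_y$ of side $C\ell$ centered at $y$. Its double contains at most $Cn_2\ell^d$ auxiliary sites. Greedy selection therefore gives $Y'\subset Y$ with $|Y'|\ge cN_1$ and disjoint cubes. For $y\in Y'$, put
$$V_y=\ell^{-\nu_2}\int(Z_2+\varepsilon_2)\,d\Lambda_y .$$

By (F3), $\sum_{y\in Y'}(\int u\,d\Lambda_y)^2\le C\ell^{2\nu_2}\|u\|_{(2)}^2$ for every $u$. The noise parts of the $V_y$ are independent, with variances at most $C(\ell_2/\ell)^{2s_2}\le C$. Hence $\operatorname{Cov}((V_y)_{y\in Y'})\preceq CI$. Projecting $e$ onto these variables gives
$$M-M^{\rm CV}\ge c\sum_{y\in Y'}\|g_y\|_{L^2(\mathcal X)}^2,\qquad g_y(x)=\operatorname{Cov}(Z_1(x),V_y\mid\mathcal D_1).\tag{7}$$

*Step 3: every contrast is informative.* We claim that eventually $\|g_y\|_{L^2(\mathcal X)}\ge c\ell^{s_1}$ for all $y\in Y'$. By (7) and Lemma B.1, this proves the lemma.

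Suppose instead that $\|g_y\|_{L^2(\mathcal X)}=o(\ell^{s_1})$ for some choice of $y$ along a subsequence. We may assume $\varphi_y\to\varphi$.

Write $\mathbb E[V_y\mid\mathcal D_1]=\sum_zk_z(Z_1(z)+\varepsilon_1(z))$. The normal equations give $g_y(z)=\eta_1^2k_z$ for $z\in X_1$. Also $\|g_y\|_{(1)}^2\le\operatorname{Var}V_y\le C$. The reproducing property gives
$$\langle g_y,u_y\rangle_{(1)}+\sum_{z\in X_1}k_zu_y(z)=\ell^{-\nu_2}\int\frac{F_{21}}{F_{11}}(D)u_y\;d\Lambda_y.\tag{8}$$

The rescaled symbol $\ell^a(F_{21}/F_{11})(\omega/\ell)$ tends to $\rho|\omega|^a$ and is bounded by $C(1+|\omega|^a)$. By dominated convergence and (6), the right side of (8) has absolute value at least $|\rho|/2-o(1)$. We show that the left side tends to zero.

Put $f(x)=\ell^{-\nu_1}g_y(y+\ell x)$ and $W_\ell(\omega)=\ell^{2s_1}/F_{11}(\omega/\ell)$. Then $f\to0$ in $L^2$ on every bounded set, and $\int|\hat f|^2W_\ell\le C$. Moreover, $W_\ell\asymp(\ell^2+|\omega|^2)^{s_1}$ and $W_\ell\to|\omega|^{2s_1}$.

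For $\psi\in(-\Delta)^qC_c^\infty$ we have $\int f\psi\to0$. Subtracting this integral, Cauchy–Schwarz and dominated convergence give
$$\limsup|\langle g_y,u_y\rangle_{(1)}|^2\le C\int\big||\omega|^{2s_1}\hat\varphi-\hat\psi\big|^2\,|\omega|^{-2s_1}d\omega .$$
Write $\varphi=(-\Delta)^q\psi_1$ and $\psi=(-\Delta)^q\psi_2$. Choosing $\psi_2\in C_c^\infty$ close to $|D|^{2s_1}\psi_1$ in $H^{2q}$ makes the last integral arbitrarily small. Hence $\langle g_y,u_y\rangle_{(1)}\to0$.

The sum in (8) vanishes in cases (B) and (C). In case (A), its absolute value is at most
$$C\eta_1^{-2}n_1\ell^{2s_1}\sup_{|x|\le1}|f(x)|\le C\sup_{|x|\le1}|f(x)|.$$
On $[-1,1]^d$, the function $f$ is bounded in $H^{s_1}$ and tends to zero in $L^2$. Compact Sobolev embedding makes the supremum tend to zero. This contradicts (8). ∎

### B.4. Proof of Theorem 4.1 and Corollary 4.2

The three parts of the theorem are Lemmas B.3, B.4 and B.5.

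Suppose $\rho^2\min\{N_2/N_1,\Theta\}\to0$. Either $\rho=0$, or every subsequence has a further subsequence on which $N_2/N_1\to0$ or $\Theta\to0$. Parts 1 and 2 give $\mathcal E\to1$, and hence $\mathcal E^{\rm CV}\to1$. If the product does not tend to zero, part 3 applies along a subsequence, and neither efficiency tends to $1$.

For the corollary, the joint gain is at least each individual gain. Conversely, the conditional spectral matrix of $(Z_2,\dots,Z_p)$ given $Z_1$ is at least $c\operatorname{diag}(F_{jj})$. The matrix $S$ for the pooled data is therefore at least $c$ times the block diagonal matrix with blocks $\operatorname{Cov}(\mathcal D_j)\succeq\operatorname{Cov}(\mathcal D_j\mid\mathcal D_1)$. By (4), the joint gain is at most $C$ times the sum of the individual gains. ∎

## C. Proof of Theorem 4.3

Write $h=h_1=\ell_1$. Since $\eta_1=0$, we have $\int P=M$.

### C.1. Upper Bound

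By Lemma B.2, the second term of (1) contributes
$$\int P(1-|\gamma|^2)=(1-\rho^2+o(1))M.$$
To bound the first term, fix a finite $t_0\in[1,t]$ and put $r=ht_0^{-1/d}$. Eventually $\ell_2\le2r$.

*The boundary.* Fix $\epsilon\in(0,1)$. Cover $[-\epsilon,1+\epsilon]^d\setminus\mathcal X$ by $O(\epsilon r^{-d})$ disjoint cubes of side $r$. In each cube, add exact observations of $Z_2$ at a scaled copy of a fixed pattern that is unisolvent for polynomials of degree at most $q$.

Each added observation lowers $M^{\rm CV}$ by at most $\|\Sigma\|$, so the total change is at most $C\epsilon t_0M$. It suffices to prove the bound for the enlarged data with constants independent of $\epsilon$, and then let $\epsilon\to0$.

Choose a smooth $0\le\chi\le1$ that equals one on $\mathcal X$ and is supported in the larger cube. If $\mathcal Q_2(u)\le1$ and $u$ vanishes at the added sites, then (2) and (F3) give $\|\chi u\|\le Cr^{s_2}$.

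*Operator form.* Let $\Phi_i=\sqrt{F_{ii}}(D)$ and $A=(1-\mathcal I)\Phi_1:L^2(\mathbb R^d)\to L^2(\mathcal X)$. For bounded symbols $g$, we have $\|Ag(D)\|_{\rm HS}^2=\int P|g|^2$. By (3), $\|A\|^2=o(M)$.

Let $B$ be the square root of the posterior covariance of the white noise $\Phi_2^{-1}Z_2$, given the enlarged auxiliary data. Then $\|B\|\le1$, and (F1) gives
$$\|\chi\Phi_2B\|\le Cr^{s_2}.\tag{9}$$
By Lemma B.2, the first term of (1) contributes
$$\|A\gamma(D)B\|_{\rm HS}^2=\rho^2\|AB\|_{\rm HS}^2+o(M).$$

*Localization.* The operators $H_i=\Phi_i^{-1}\chi\Phi_i-\chi$ are compact. Indeed, their frequency kernels
$$\hat\chi(\omega-\omega')\Big(\sqrt{F_{ii}(\omega')/F_{ii}(\omega)}-1\Big)$$
are dominated by a rapidly decreasing function of $\omega-\omega'$. They also vanish as $\omega\to\infty$, uniformly for bounded $\omega-\omega'$. By the Schur test, $H_i$ is a norm limit of Hilbert–Schmidt operators.

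Approximating $H_i$ by finite-rank operators shows that $\|A\Pi H_i\|_{\rm HS}=o(\sqrt M)$, uniformly over contractions $\Pi$. Since $\chi=1$ on $\mathcal X$, we also have $A=A\Phi_1^{-1}\chi\Phi_1=A\chi+AH_1$.

Let $\Pi_>$ project onto the frequencies $\langle\omega\rangle>1/r$. For $\lambda=2^{-j}/r\ge1$ with $j\ge0$, let $\Pi_\lambda$ project onto $\lambda/2<\langle\omega\rangle\le\lambda$. Up to an error of Hilbert–Schmidt norm $o(\sqrt M)$,
$$AB=A\Pi_>\chi B+\sum_\lambda A\Pi_\lambda\Phi_2^{-1}\,\chi\Phi_2B .$$
Lemma B.2 and (9) now give
$$\|AB\|_{\rm HS}\le Cr^{\nu_1}+C\sum_\lambda\lambda^{d/2}\min\{h^{s_1},\lambda^{-s_1}\}(\lambda r)^{s_2}+o(\sqrt M).$$

The terms with $\lambda\le1/h$ sum to at most $Ch^{\nu_1}(r/h)^{s_2}$. The remaining terms equal $r^{s_2}\lambda^{s_2-\nu_1}$ and form a geometric series. Apart from the $o(\sqrt M)$ term, the total is at most
$$Ch^{\nu_1}(r/h)^{\min\{\nu_1,s_2\}}\le C\sqrt M\,t_0^{-\kappa/2},$$
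with an extra factor $1+\log t_0$ when $s_2=\nu_1$. Take $t_0=t$ if $t<\infty$, and let $t_0\to\infty$ otherwise.

### C.2. Lower Bound

For $t=\infty$, use Lemma B.3. Let $t<\infty$. Revealing $\xi(X_1)$ separates the data into two independent groups, so
$$M^{\rm co}\ge M_\xi+\int_{\mathcal X}\operatorname{Var}\big(G(x)\mid G(X_1),\mathcal D_2\big)\,dx.\tag{10}$$

Take $r=c_0h$ or $r=c_0\ell_2$. Since eventually $\ell_2\le2h$, in both cases $r\ge c\ell_2$. For a small constant $c_0$, the cube $\mathcal X$ contains $J\ge\max\{2n_1,cr^{-d}\}$ disjoint balls of radius $r$. Let $\mathcal U$ be the span of the translates of $\phi_r$ to these balls. Disjointness of supports gives
$$\int\big(|r\omega|^{4q}+|r\omega|^{-4q}\big)|\hat u|^2\,d\omega\le C\|u\|^2\qquad(u\in\mathcal U).$$

Let $\beta=F_{12}/F_{22}$. The symbol $r^{-a}\beta(\omega/r)$ is bounded by $C(1+|\omega|^{-a})$ and tends to $\rho|\omega|^{-a}$ locally uniformly away from zero. Hence, uniformly on $\mathcal U$,
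$$\|\bar\beta(D)u-\rho|D|^{-a}u\|=o(r^a)\|u\|,\qquad\||D|^{-a}u\|\le Cr^a\|u\|,\qquad\langle u,|D|^{-a}u\rangle\ge cr^a\|u\|^2 .$$

We choose a test function $v$ for (F1).

- If $\ell_2>h_2$, take $v=u$. Then $\sum_{y\in X_2}v(y)^2\le Cn_2\|u\|^2$.
- If $\ell_2=h_2$, take $v=(1-\vartheta)u$, where $\vartheta$ is a sum of bumps of height one and radius $\tau h_2$ centered on $X_2$. Then $v$ vanishes on $X_2$ and $\|v-u\|\le C\tau^{d/2}\|u\|$.

For a small fixed $\tau$, both cases give
$$\Big|\int u\,\beta(D)v\Big|\ge c|\rho|r^a\|u\|^2,\qquad\mathcal Q_2(v)\le C\ell_2^{-2s_2}\|u\|^2 .$$
The Sobolev part of the energy bound follows from Leibniz's rule at integer orders and interpolation. By (F1),
$$\operatorname{Var}\Big(\int uG\,\Big|\,\mathcal D_2\Big)\ge c\rho^2r^{2a}\ell_2^{2s_2}\|u\|^2 .$$

On a subspace of $\mathcal U$ of dimension at least $J-n_1\ge J/2$, the variable $\int uG$ is conditionally uncorrelated with $G(X_1)$. The integral in (10) is a trace, so it is at least $c\rho^2r^{2a-d}\ell_2^{2s_2}$. The two choices of $r$ give $c\rho^2Mt^{-2s_2/d}$ and $c\rho^2Mt^{-2\nu_1/d}$. Combining the larger of these with Lemma B.3 completes the proof. ∎

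## D. Proof of Theorem 4.4

The case $t=0$ follows from Theorem 4.1. Let $t>0$ and $\ell=\ell_1$, so that $h_i/\ell\to0$ for both $i$. Put
$$F^\ell_{ij}(\omega)=\ell^{-s_i-s_j}F_{ij}(\omega/\ell),\qquad\tau_i=(\ell_i/\ell)^{2s_i},\qquad\Omega_i=[-\pi\ell/h_i,\pi\ell/h_i]^d .$$
The entries $F^\ell_{ij}$ are bounded by $C|\omega|^{-s_i-s_j}$. They converge to $|\omega|^{-2s_i}$ on the diagonal and to $\rho|\omega|^{-s_1-s_2}$ off it. Also $\tau_1=1$ and $\tau_2\to t^{-2s_2/d}$.

Fix an interior point $x$. For a linear predictor of $Z_1(x)$ with weights $w_{i,z}$, set
$$k_i(\omega)=\ell^{\nu_i-\nu_1}\sum_zw_{i,z}e^{\mathrm i\omega\cdot(z-x)/\ell}.$$
Let $k^0=(1,0)^\top$. By Parseval's identity, the mean squared error divided by $\ell^{2\nu_1}$ equals
$$\int(k^0-k)^\top F^\ell\,\overline{(k^0-k)}\,d\omega+\sum_i\tau_i\int_{\Omega_i}|k_i|^2d\omega.\tag{11}$$

On $\Omega_1\cap\Omega_2$, minimize the combined integrand over $k\in\mathbb C^2$. The minimum is the posterior variance of the first coordinate of a Gaussian pair observed with noise variances $\tau_1,\tau_2$. Conditioning on the second observation and then on the first shows that it converges to
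$$W(\omega)=\frac{v(\omega)}{v(\omega)+|\omega|^{2s_1}}.$$
By Fatou's lemma, the lower limit of (11) is at least $\int W$.

For the reverse inequality, note that the limiting minimizer is real, even and smooth away from zero. Join it smoothly to $k^0$ near zero and to $0$ near infinity. The integrand is convex in $k$, equals $1$ at $k=k^0$, and equals $|\omega|^{-2s_1}$ at $k=0$. We thus obtain $k^\circ\in C_c^\infty$, equal to $k^0$ near zero, whose limiting cost is arbitrarily close to $\int W$.

On the infinite extensions of the two grids, use the weights
$$w_{i,z}=\ell^{\nu_1-\nu_i}(h_i/\ell)^d\,\check k_i^\circ\big((z-x)/\ell\big),$$
where $\check k_i^\circ$ is the inverse Fourier transform. By Poisson summation, eventually $k_i=k_i^\circ$ on $\Omega_i$ and $k_i$ is uniformly bounded. By dominated convergence, (11) tends to the limiting cost of $k^\circ$. Since $\check k_i^\circ$ is a Schwartz function, deleting the sites outside $\mathcal X$ changes the predictor by $o(\ell^{\nu_1})$ in root mean square.

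Therefore $\ell^{-2\nu_1}\operatorname{Var}(Z_1(x)\mid\mathcal D_1,\mathcal D_2)\to\int W$. The uniform bound in Lemma B.1 allows integration over $x$. The same argument with $k_2=0$ gives the denominator. ∎

## E. Useful Formulas

The reproducing kernel Hilbert space of $Z_i$ is $H^{s_i}(\mathbb R^d)$, with the equivalent norm $\|u\|_{(i)}^2=\int|\hat u|^2/F_{ii}\,d\omega$. Define the energy
$$\mathcal Q_i(u)=\|u\|_{(i)}^2+\eta_i^{-2}\sum_{z\in X_i}u(z)^2 .$$
When $\eta_i=0$, the second term is zero if $u$ vanishes on $X_i$ and infinite otherwise.

**(F1) Posterior variance.** For a bounded linear functional $L$ on this space, $\operatorname{Var}L(Z_i)=\|L\|^2$ and
$$\operatorname{Var}(L(Z_i)\mid\mathcal D_i)=\sup\{L(u)^2:\mathcal Q_i(u)\le1\}.$$

**(F2) Sampling inequality** (Arcangéli et al., 2007). For real $s>d/2$ and all sufficiently small $h_i$,
$$\|u\|_{L^2(\mathcal X)}^2\le C\Big(h_i^{2s}\|u\|_{H^s}^2+\frac1{n_i}\sum_{z\in X_i}u(z)^2\Big).$$

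**(F3) Estimates on cubes.** Let $s=\nu+d/2$ with $\nu>0$, let $0<\alpha<\min\{\nu,1\}$, and let $q\ge s$. Let $|u|_{s,Q}$ be the Sobolev–Slobodeckij seminorm on a cube $Q$ of side $r$. Sobolev embedding and the Bramble–Hilbert lemma (Dupont and Scott, 1980) give
$$\sup_Q|u|+r^\alpha[u]_{C^\alpha(Q)}\le C\big(r^{-d/2}\|u\|_{L^2(Q)}+r^\nu|u|_{s,Q}\big),$$
$$\inf_{\deg p\le q}\ \sup_Q|u-p|\le Cr^\nu|u|_{s,Q}.$$
For disjoint cubes, $\sum_Q|u|_{s,Q}^2\le C\int|\omega|^{2s}|\hat u|^2d\omega$.

**(F4) Sums of bumps.** Fix $\phi\in C_c^\infty$ and let $r\le1$. If the summands of $u=\sum_zv_z\phi((\cdot-z)/r)$ have disjoint supports, then
$$\|u\|_{H^s}^2\le Cr^{d-2s}\sum_zv_z^2\qquad(s\ge0).$$
For integer $s$ this is a direct computation. Hölder's inequality in frequency gives the other orders.
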